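# Finitely Many Narrow Receptive Fields are Generically Optimal in Similarity-preserving Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Place cells and many sensory neurons cover a continuous stimulus space with overlapping receptive fields. How many different fields should such a population have? The solutions of nonnegative similarity-preserving mapping (NSM) on symmetric manifolds suggest a continuum. We show that this is exceptional. Consider normalized inputs on any closed smooth manifold, with a similarity threshold high enough to make the fields narrow. For an open and dense set of input densities in $L^1$, the optimal network is unique and has finitely many neurons, although infinitely many are available at no cost. The same number is optimal for all sufficiently large random samples. When the optimal fields cover the manifold, this set can be reached by perturbations that are small in $C^\gamma$ for every $\gamma<2$. In dimension at most four, rough Gaussian disorder of any strength almost surely gives a finite optimum, provided that the density stays positive and the fields still cover. Covering is automatic for positive continuous densities on curves, and holds near any smooth positive density once the fields are narrow enough. Some roughness is necessary: on the ring, for almost every threshold, the continuum survives all small $C^5$ perturbations.

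## 1 Introduction

Position, orientation and sound frequency vary continuously, and the brain represents them with neurons tuned to small, overlapping parts of the stimulus space. Theories of such representations often assign one receptive field to every stimulus value. A finite population is then an approximation imposed by limited resources. Would a network with unlimited resources use the continuum?

Sengupta, Tepper, Pehlevan, Genkin and Chklovskii [1] gave a normative account of localized receptive fields in which this question is precise. Their NSM objective rewards similar responses to similar inputs and leaves the number of neurons free. On the ring, the sphere and $SO(3)$, they found a continuum of truncated cosines that satisfies a necessary optimality condition. They asked what the solutions become without symmetry. Their simulations showed the tiling persisting under moderate changes of density, and approaching hard clustering under strong ones. Related work has studied a semidefinite relaxation [2], online learning on non-uniform manifolds [3], and conditions under which the optimal similarity matrix determines individual tuning curves [4]. To our knowledge, it has not been determined whether a typical continuous input distribution calls for infinitely many neurons.

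In this paper, we show that for narrow fields it does not. The optimal representation generically *crystallizes* into finitely many receptive fields, and further neurons can only copy these or stay silent. Loss of symmetry alone does not explain this. Heterogeneous connections are known to break a continuous attractor into isolated states [5], but an optimized population can offset heterogeneity by redistributing its neurons. On the ring, it can do so exactly (Sec. 4.3).

Discrete optima also occur in information theory [6, 7], where they follow from analyticity. That argument is unavailable for rectifying neurons. Our first theorem is closer in spirit to Contreras's theorem that ground states are generically periodic [8]. Our second adapts an idea from Gaussian estimation, due to Tsirelson [9] and familiar from degrees-of-freedom formulas [10]: the dimension of an optimal face is controlled by a Gaussian supremum. We prove:

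- A unique, finite optimum for an open dense set of densities, for narrow fields on manifolds of any dimension.
- An almost surely finite optimum under rough Gaussian disorder, in dimension at most four, when the density is positive and the optimal fields cover the manifold.
- Persistence of the continuum on the ring under small $C^5$ perturbations, for almost every threshold.

Sec. 2 defines the objective and Sec. 3 characterizes its optima. Sec. 4 states the main results and outlines their proofs. Complete proofs are in the Supplementary Material.

## 2 A Similarity-preserving Objective with Unlimited Neurons

Let $M$ be a compact, connected, smooth submanifold of the unit sphere in $\mathbb R^n$, without boundary and of dimension $d\ge1$. Write $dx$ for its volume, normalized to one. The inputs are described by a nonzero finite measure $\mu$ on $M$, usually with a density, $\mu=\rho\,dx$. The total mass of $\mu$ does not affect which networks are optimal.

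Fix a similarity threshold $0<\alpha<1$ and put

$$K(\mathbf x,\mathbf x')=\mathbf x\cdot\mathbf x'-\alpha=\tfrac12\left(\varepsilon^2-|\mathbf x-\mathbf x'|^2\right),\qquad \varepsilon=\sqrt{2(1-\alpha)}.$$

The length $\varepsilon$ sets the width of the receptive fields, so *narrow* means that $\alpha$ is close to one.

A *network* is a measurable family of responses $y_a(\mathbf x)\ge0$ with $\int y_a(\mathbf x)^2da\le1$. The neuron label $a$ ranges over an arbitrary $\sigma$-finite measure space. With output similarity $Q(\mathbf x,\mathbf x')=\int y_a(\mathbf x)y_a(\mathbf x')\,da$, the problem is

$$V(\mu)=\sup_y F_\mu(y),\qquad F_\mu(y)=\iint K\,Q\;d\mu\,d\mu. \tag{NSM}$$

For the empirical measure of a dataset, this is Problem NSM-1a of [1], up to sign and scale.

Deleting silent neurons does not change $Q$. Neither does merging proportional neurons by adding their squared amplitudes. We identify networks related by these operations, by relabeling, or by changes on null sets. Neurons are counted after merging.

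**Definition.** The distribution $\mu$ *crystallizes* if there are an integer $N$ and a neighborhood of $\mu$, in the weak topology of measures on $M$, in which every distribution has exactly one optimal network, and that network has $N$ neurons.

## 3 A Necessary and Sufficient Optimality Condition

For a finite measure $\sigma$ on $M$ and $\mathbf w\in\mathbb R^n$, define

$$\Phi_\sigma(\mathbf w)=\min_{t\in\mathbb R}\left\{\int[\mathbf w\cdot\mathbf x-t]_+^2\,d\sigma+\frac{t^2}{\alpha}\right\}. \tag{1}$$

Let $t(\mathbf w)$ be the unique minimizer, and put $h_{\mathbf w}(\mathbf x)=[\mathbf w\cdot\mathbf x-t(\mathbf w)]_+$. We call $\sigma$ *admissible* if $\Phi_\sigma\le1$ on the unit sphere. The unit vectors with $\Phi_\sigma(\mathbf w)=1$ are its *contacts*. They form a compact set $\mathcal C_\sigma$.

**Proposition 1.** *(i) Every $\mu$ has an optimal network. There is a function $\lambda$, positive $\mu$-almost everywhere, such that $\sigma=\mu/\lambda$ is admissible and the optimal networks are exactly*

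$$y_{\mathbf w}=\frac{h_{\mathbf w}}{\lambda},\qquad\text{with neurons distributed as any measure }\nu\text{ on }\mathcal C_\sigma\text{ satisfying}\qquad\lambda^2=\int h_{\mathbf w}^2\,d\nu(\mathbf w) \tag{2}$$

*$\mu$-almost everywhere. Moreover, $\lambda$ is unique up to null sets, $V(\mu)=\int\lambda\,d\mu$, and $\nu$ has mass at most $\mu(M)^2$.*

*(ii) Conversely, let $\sigma$ be admissible and let $\nu$ be a finite measure on $\mathcal C_\sigma$. If the function $\lambda$ defined by Eq. (2) is positive on $M$, then the network (2) is optimal for $\mu=\lambda\sigma$.*

The proof (Sec. A.1) completes the necessary condition of [1] using the duality between completely positive and copositive forms [11]. The additional requirement, admissibility, says that no new neuron can improve the objective.

Eq. (2) extends $\lambda$ to all of $M$, with supremum and Lipschitz constant at most $\mu(M)$. If $\mu$ has full support, this extension is unique and we denote it by $\lambda_\mu$. We call such a $\mu$ *covering* if $\lambda_\mu>0$ everywhere, that is, if the optimal receptive fields leave no point of $M$ uncovered.

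**Proposition 2.** *(i) If $d=1$, every positive continuous density is covering.*

*(ii) If a group of orthogonal maps acts transitively on $M$, the uniform density is covering.*

*(iii) Every smooth positive density is covering for all $\alpha$ sufficiently close to one.*

*(iv) Covering is a weakly open property among measures of full support, and covering densities are $L^1$-dense among all densities.*

The proof is in Sec. A.3.

## 4 Solutions without Symmetry

### 4.1 Solution for Generic Densities

**Theorem 1.** *For every $M$ there is $\alpha_0(M)<1$ such that the following holds for all $\alpha_0<\alpha<1$.*

*(i) The probability densities that crystallize form an open and dense set in the $L^1$ norm.*

*(ii) If $\rho$ is covering, there are smooth positive functions $\chi_k$, converging to $1$ in the Hölder norm $C^\gamma$ for every $\gamma<2$, such that each $\chi_k\rho$ crystallizes.*

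By Proposition 2, part (ii) applies to the symmetric examples of [1] when their fields are narrow. It also applies to every smooth positive density once $\alpha$ is close enough to one. On curves, it shows that crystallization is open and dense among positive $C^1$ densities.

The proof (Secs. A.4 and A.5) runs Proposition 1 backwards: it chooses the network first and then finds a density for which that network is optimal. Replacing $\nu$ by a finite approximation changes the density only slightly. However, the unused contacts remain, and a further perturbation could populate them. They must be removed while the chosen ones are kept.

Rectification makes this possible. Each $h_{\mathbf w}^2$ has a jump in its second derivative at the edge of its field, and no mixture of the other contacts can imitate the chosen ones. A separation argument then gives a perturbation that pushes the unused contacts below threshold. Finally, Sard's theorem makes the survivors nondegenerate, so that they cannot split.

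Empirical measures converge weakly almost surely, which gives a consequence for finite datasets.

**Corollary 1.** *Suppose that $\rho$ crystallizes with $N$ neurons, and draw inputs independently from it. Almost surely, for all sufficiently large $T$, the optimal network for the first $T$ inputs is unique and has exactly $N$ neurons.*

### 4.2 Solution for Random Densities

An open dense set can have small probability, so we next consider random perturbations. Let $e_j$ be an orthonormal basis of eigenfunctions of the Laplacian on $M$, with $-\Delta e_j=\omega_je_j$. For independent standard Gaussians $Z_j$, define the Matérn field

$$G=\sum_j(1+\omega_j)^{-s/2}Z_je_j .$$

For $s>d/2$ it is continuous, with every Hölder exponent below $s-d/2$.

**Theorem 2.** *Let $d\le4$, $d/2<s<5/2$ and $0<\alpha<1$. Let $\rho=\rho_0+\kappa G$, where $\rho_0$ is any continuous function and $\kappa>0$. Almost surely on the event that $\rho$ is positive and covering, there is an optimal network with finitely many neurons. If $\alpha>\alpha_0(M)$, it is the only optimal network.*

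If $\rho_0$ is positive and covering, the probability of this event tends to one as $\kappa\to0$. Thus arbitrarily weak disorder removes the need for a continuum. Since $\rho_0$ is arbitrary, the exceptional densities are also negligible in the translation-invariant sense of [12].

The proof (Sec. A.6) estimates the Laplacian of $V$, as a function of the density, in two ways. Each independent way of redistributing activity among the neurons contributes a fixed positive amount. On the other hand, Gaussian integration by parts bounds the contribution of spatial frequencies near $\Lambda$ by roughly $\Lambda^{s-5/2}$. The exponent $5/2$ is the Sobolev regularity of a squared rectifier. The sum over dyadic frequencies converges, so only finitely many redistributions are independent.

### 4.3 Solution for Smooth Densities on the Ring

Neither theorem extends to arbitrarily smooth perturbations.

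**Proposition 3.** *Let $M$ be the unit circle. For almost every $\alpha\in(0,1)$, every density $\rho$ sufficiently close to uniform in $C^5$ has a unique optimal network. Its neurons are*

$$y_\phi(\theta)=\frac{\sigma_0}{\rho(\theta)}\,[\cos(\theta-\phi)-\cos\psi]_+ ,$$

*where $\sigma_0$ and $\psi$ depend only on $\alpha$. The centers $\phi$ have a continuous, strictly positive density. In particular, no finite network is optimal.*

Here the population absorbs the whole perturbation by redistributing its neurons. Finding the new distribution requires a deconvolution, whose result stays positive when the perturbation is small and smooth enough (Sec. A.7).

## 5 Discussion

In the generic case covered by Theorem 1, the input statistics select a finite number of receptive fields, although the objective has no cost per neuron. This is different from hard clustering. For a covering distribution the responses are continuous, and the finitely many fields overlap.

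The results also bear on models in which receptive fields drift among equally good optima [13]. A crystallizing distribution has no such family of optima, although the preference for its one arrangement may be very weak.

Several questions remain open. We give no bound on the number of neurons, which may be large for weak perturbations. We do not know whether Theorem 2 holds for $d\ge5$, or whether covering can be dropped from Theorems 1(ii) and 2 when $d\ge2$. On the ring, the smoothness at which the continuum becomes stable lies between two and five derivatives. Finally, our results describe optima and do not address how quickly a learning rule finds them.

## References

[1] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

[2] M. Tepper, A. M. Sengupta, D. B. Chklovskii. Clustering is semidefinitely not that hard: Nonnegative SDP for manifold disentangling. *JMLR* 19, 2018.

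[3] S. Sridharan, Y. Bahroun, A. M. Sengupta. Flexible online representation learning based on similarity matching. arXiv:2606.01546, 2026.

[4] W. Dorrell, P. E. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.

[5] K. Zhang. Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. *J. Neurosci.* 16, 1996.

[6] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 1971.

[7] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* 40, 1994.

[8] G. Contreras. Ground states are generically a periodic orbit. *Invent. Math.* 205, 2016.

[9] B. S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, I–III. *Theory Probab. Appl.* 27, 30, 31.

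[10] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.

[11] A. Berman, N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

[12] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27, 1992.

[13] S. Qin, S. Farashahi, D. Lipshutz, A. M. Sengupta, D. B. Chklovskii, C. Pehlevan. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nat. Neurosci.* 26, 2023.

# Supplementary Material

## A Details of Derivations

### A.1 Proof of Proposition 1

Write $(Ku)(\mathbf x)=\int K(\mathbf x,\mathbf x')u(\mathbf x')\,d\mu(\mathbf x')$. Call a bounded function $\lambda\ge0$ *feasible* for $\mu$ if

$$\int u\,Ku\,d\mu\le\int\lambda u^2d\mu\qquad\text{for all nonnegative }u\in L^1(\mu). \tag{3}$$

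By approximation, it suffices to test bounded $u$, or continuous $u$.

**Feasibility and admissibility.** If $E$ has diameter at most $\varepsilon/\sqrt2$, then $K\ge\varepsilon^2/4$ on $E\times E$. Test Eq. (3) with $u=1_E/(\lambda+\tau)$ and let $\tau\downarrow0$. It follows that $\lambda>0$ almost everywhere and that $\sigma=\mu/\lambda$ satisfies

$$\sigma(E)\le4/\varepsilon^2 . \tag{4}$$

In particular, $\sigma$ is finite.

Now let $\lambda$ be any bounded function, positive almost everywhere, for which $\sigma=\mu/\lambda$ is finite. Put

$$J(u,\mathbf w)=2\int(\mathbf w\cdot\mathbf x)u\,d\mu-\alpha\Big(\int u\,d\mu\Big)^2-\int\lambda u^2d\mu .$$

The left side of Eq. (3) minus the right side equals $\max_{\mathbf w}\{J(u,\mathbf w)-|\mathbf w|^2\}$. The maximum is attained only at $\mathbf w=\int\mathbf xu\,d\mu$. Since $-\alpha m^2\le t^2/\alpha-2tm$ for all real $m,t$,

$$J(u,\mathbf w)\le\int\left(2(\mathbf w\cdot\mathbf x-t)u-\lambda u^2\right)d\mu+\frac{t^2}\alpha\le\int[\mathbf w\cdot\mathbf x-t]_+^2d\sigma+\frac{t^2}\alpha .$$

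The minimizer in Eq. (1) satisfies $t(\mathbf w)=\alpha\int h_{\mathbf w}d\sigma$. Hence $J(u,\mathbf w)\le\Phi_\sigma(\mathbf w)$, with equality exactly for $u=h_{\mathbf w}/\lambda$.

As $\Phi_\sigma$ is positively homogeneous of degree two, $\lambda$ is feasible if and only if $\sigma$ is admissible. In that case, equality holds in Eq. (3) exactly for $u=0$ and for positive multiples of $h_{\mathbf w}/\lambda$ with $\mathbf w\in\mathcal C_\sigma$. Every contact satisfies

$$\mathbf w=\int\mathbf x\,h_{\mathbf w}\,d\sigma,\qquad t(\mathbf w)=\alpha\int h_{\mathbf w}\,d\sigma. \tag{5}$$

Taking $\lambda=1$ shows that Eq. (4) holds for every admissible measure. The equation for $t$ also gives $0\le t(\mathbf w)<1$ for every unit vector.

**Existence.** The set $U=\{u\ge0:\|u\|_{L^2(\mu)}\le1\}$ is weakly compact. After normalizing its neurons, a network is a measure $m$ on $U$, of mass at most $\mu(M)$, such that

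$$\int_U\int fu^2\,d\mu\,dm(u)\le\int f\,d\mu\qquad\text{for all continuous }f\ge0.$$

These constraints are closed, by weak lower semicontinuity. The objective is continuous because $K$ has finite rank. An optimum $y$ therefore exists.

**The multiplier.** Put $\lambda=(\int[Ky_a]_+^2da)^{1/2}$. Pointwise, $\int y_aKy_a\,da\le\lambda$. Varying $y$ towards the network $[Ky_a]_+/\lambda$, taken to be zero where $\lambda=0$, shows that equality holds almost everywhere. Thus $V(\mu)=\int\lambda\,d\mu$.

For bounded $u\ge0$, add a neuron $\sqrt\tau\,u$ and multiply the others by $\sqrt{1-\tau u^2}$. The derivative of the objective at $\tau=0$ is $\int uKu\,d\mu-\int\lambda u^2d\mu$. It cannot be positive, so $\lambda$ is feasible.

**Characterization.** For any feasible $\lambda$ and any network, Eq. (3) gives $F_\mu(y)\le\int\lambda\,d\mu$. Equality holds exactly when $\int y_a^2da=1$ almost everywhere and almost every neuron gives equality in Eq. (3). This is Eq. (2), and it also proves part (ii).

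In the case of equality, Eq. (5) gives $\lambda y_a=[Ky_a]_+$, so the network determines $\lambda$. Hence only one feasible function has integral $V(\mu)$. Finally, the mass of $\nu$ is $\int|\int\mathbf xy_a\,d\mu|^2da\le\mu(M)^2$. $\square$

### A.2 Stability of the Multiplier

**Lemma 1.** *Let $y$ be optimal for $\mu$, with multiplier $\lambda$ and output similarity $Q$.*

*(a) For every signed measure $e\ll\mu$,*

$$F_{\mu+e}(y)\ge V(\mu)+2\int\lambda\,de-\iint Q\,de\,de .$$

*(b) For every feasible $\tilde\lambda$,*

$$\int\frac{(\tilde\lambda-\lambda)^2}{\tilde\lambda+\mu(M)}\,d\mu\le\int\tilde\lambda\,d\mu-V(\mu).$$

*(c) If $\mu$ has full support and $\mu_k\to\mu$ weakly, then the multipliers $\lambda_k$, extended by Eq. (2), converge uniformly to $\lambda_\mu$.*

*Proof.* For (a), expand the quadratic form, discard the nonnegative term $\int|\int\mathbf xy_a\,de|^2da$, and use $\alpha<1$.

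For (b), test the feasibility of $\tilde\lambda$ on $(1+r)y_a$, where $r\ge-1$ is bounded, and integrate over $a$. By (a),

$$\int\tilde\lambda(1+r)^2d\mu\ge V(\mu)+2\int\lambda r\,d\mu-\mu(M)\int r^2d\mu.$$

Choose $r=(\lambda-\tilde\lambda)/(\tilde\lambda+\mu(M))$.

For (c), regard the $\nu_k$ as measures on the compact set of pairs $(\mathbf w,t)$, and take any convergent subsequence. Along it, $\lambda_k$ converges uniformly to some $\lambda_\infty$. Testing continuous $u$ shows that $\lambda_\infty$ is feasible for $\mu$, so it is positive almost everywhere.

The kernels $Q_k$ are bounded by one and converge locally uniformly on $\{\lambda_\infty>0\}^2$ to the kernel of a network. Therefore $\int\lambda_\infty d\mu=\lim V(\mu_k)\le V(\mu)$. Uniqueness gives $\lambda_\infty=\lambda_\mu$. $\square$

### A.3 Proof of Proposition 2

Part (i). By Eq. (4), $1/\lambda$ is integrable. On a curve, this is impossible for a Lipschitz function with a zero.

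Part (ii). By uniqueness, $\lambda_\mu$ is invariant under the group. It is therefore a positive constant.

Part (iv). Openness follows from Lemma 1(c). For density, we may assume that $\mu$ has full support. Fix $\eta>0$. Assign to each probability measure $\pi$ the set of probability measures supported on the minimizers of $\lambda_{\mu+\eta\pi}$. These sets are nonempty, compact and convex, and the assignment has closed graph by Lemma 1(c).

The Kakutani–Fan–Glicksberg theorem gives a fixed point $\pi$. The multiplier of $\mu+\eta\pi$ is positive $\pi$-almost everywhere, so its minimum is positive. By openness, $\pi$ can be replaced by a smooth probability density. This changes $\mu$ by $\eta$ in $L^1$.

Part (iii). We solve the optimality conditions up to a high power of $\varepsilon$ and apply Lemma 1(b). Fix $k>(d+2)^2$. Take $\sigma=\varepsilon^{-d-2}f\,dx$, where $f=f_0+\varepsilon f_1+\dots$ is a finite sum with smooth coefficients and $f_0>0$.

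If $\mathbf w$ is at spherical distance at least $2\varepsilon$ from $M$, choosing $t=\alpha$ gives $\Phi_\sigma(\mathbf w)\le\alpha<1$. Otherwise, describe $\mathbf w$ by its nearest point $p\in M$ and its normal displacement $\varepsilon\zeta$ within the sphere. Substitute $\mathbf x=\exp_p(\varepsilon\xi)$ and $t=1-\varepsilon^2R/2$. The function $|\mathbf x-\mathbf w|^2/\varepsilon^2$ extends smoothly to $\varepsilon=0$, where it equals $|\xi|^2+|\zeta|^2$.

Subtract one from the expression in braces in Eq. (1) and divide by $\varepsilon^2$. For $R>|\zeta|^2$, the domain of integration has a regular boundary. The result is thus smooth in $(p,\zeta,R,\varepsilon)$ up to $\varepsilon=0$, where it equals

$$A_1f_0(p)\,(R-|\zeta|^2)^{2+d/2}+\tfrac12-R.$$

Here and below, the $A_i$ are positive constants. The minimum over $R$ is nondegenerate and equals $\tfrac12-|\zeta|^2-A_2f_0^{-2/(d+2)}$. Its maximum over $\zeta$ is also nondegenerate. By the implicit function theorem and convexity in $t$, both

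$$\Psi(p,\varepsilon)=\max_\zeta\,(\Phi_\sigma-1)/\varepsilon^2$$

and the optimizing $\zeta,R$ are smooth up to $\varepsilon=0$. Let $\mathbf w(p)$ be the maximizer.

Choose $f_0$ constant so that $\Psi(p,0)=0$. Adding $\varepsilon^jf_j$ to $f$ changes $\Psi$ by $A_3\varepsilon^jf_j(p)+O(\varepsilon^{j+1})$. We can therefore cancel the first $k$ Taylor coefficients of $\Psi$ successively. Subtracting a constant multiple of $\varepsilon^k$ from $f$ then gives $-C\varepsilon^k\le\Psi\le0$. In particular, $\sigma$ is admissible, and $\hat\lambda=\varepsilon^{d+2}\rho/f$ is feasible for $\rho\,dx$.

Give the neuron $\mathbf w(p)$ the weight $\varepsilon^dm(p)\,dp$, and define $\tilde\lambda$ from these weights by Eq. (2). The substitution $p=\exp_{\mathbf x}(\varepsilon\xi)$ shows that $\tilde\lambda^2/\varepsilon^{2d+4}$ is smooth in $(\mathbf x,\varepsilon)$, linear in $m$, and equal to $A_4m(\mathbf x)$ at $\varepsilon=0$. Choosing the coefficients of $m=m_0+\varepsilon m_1+\dots$ successively, with $m_0>0$, gives $\tilde\lambda=\hat\lambda(1+O(\varepsilon^k))$.

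For every unit $\mathbf w$, the equation for $t(\mathbf w)$ gives $\mathbf w\cdot\int\mathbf xh_{\mathbf w}d\sigma=\Phi_\sigma(\mathbf w)$. Hence

$$\Big|\int\mathbf xh_{\mathbf w}d\sigma\Big|^2-\alpha\Big(\int h_{\mathbf w}d\sigma\Big)^2\ge\int h_{\mathbf w}^2d\sigma+\Phi_\sigma(\mathbf w)-1.$$

Integrating over neurons, the network $h_{\mathbf w(p)}/\tilde\lambda$ has value at least $\int\tilde\lambda^2d\sigma-C\varepsilon^k$ for the measure $\tilde\lambda\sigma=(1+O(\varepsilon^k))\rho\,dx$. Thus $V(\rho)\ge\int\hat\lambda\rho\,dx-C\varepsilon^k$.

Lemma 1(b) gives $\|\lambda-\hat\lambda\|_2^2\le C\varepsilon^k$. Both functions are uniformly Lipschitz, so

$$\|\lambda-\hat\lambda\|_\infty\le C\varepsilon^{k/(d+2)}=o(\varepsilon^{d+2}).$$

Since $\hat\lambda$ is at least a constant times $\varepsilon^{d+2}$, the multiplier is positive. $\square$

### A.4 Rigidity of Narrow Receptive Fields

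Let $\sigma$ be admissible. In this section constants depend only on $M$, and $\varepsilon$ is small enough for the estimates below. This choice defines $\alpha_0(M)$.

Label a contact by $\mathbf c=\alpha\mathbf w/t(\mathbf w)$, and put $g_{\mathbf c}=[\mathbf c\cdot\mathbf x-\alpha]_+$, a positive multiple of $h_{\mathbf w}$. Eq. (5) becomes

$$\int\mathbf x\,g_{\mathbf c}\,d\sigma=\mathbf c,\qquad\int g_{\mathbf c}\,d\sigma=1. \tag{6}$$

The receptive field is $B_{\mathbf c}=\{\mathbf x\in M:|\mathbf x-\mathbf c|<r\}$, where $r^2=\varepsilon^2-(1-|\mathbf c|^2)$. The probability measure $g_{\mathbf c}\sigma$ has mean $\mathbf c$ and variance $1-|\mathbf c|^2<r^2$. Hence $\varepsilon^2/2<r^2\le\varepsilon^2$.

As an average of nearby points of $M$, the vector $\mathbf c$ lies within $C\varepsilon^2$ of some $p\in M$. In the coordinates $\mathbf x=\exp_p(\varepsilon\xi)$, $|\xi|\le10$, we therefore have

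$$2(\mathbf c\cdot\mathbf x-\alpha)/\varepsilon^2=r^2/\varepsilon^2-|\xi|^2+O(\varepsilon)\quad\text{in }C^5. \tag{7}$$

So each field is a nearly round ball with a regular boundary.

Call $\mathbf v\in\mathbb R^n$ *soft* at $\mathbf c$ if

$$\mathbf v=\int_{B_{\mathbf c}}\mathbf x\,(\mathbf v\cdot\mathbf x)\,d\sigma .$$

Taking the scalar product with $\mathbf c$ and using Eq. (6) gives $\int_{B_{\mathbf c}}\mathbf v\cdot\mathbf x\,d\sigma=0$. The soft vectors are thus the solutions of the linearization of Eq. (6). A contact is *nondegenerate* if its only soft vector is zero.

**Lemma 2.** *Let $\mathbf v\ne0$. Suppose either that $\mathbf v$ is soft at $\mathbf c$ and $\Omega=B_{\mathbf c}$, or that $\mathbf v=\mathbf c'-\mathbf c$ for two contacts whose closed fields meet and $\Omega=B_{\mathbf c}\cup B_{\mathbf c'}$. Then $\mathbf v\cdot\mathbf x$ takes both signs on $\Omega$. Moreover, $\mathbf v\cdot\mathbf x/(\varepsilon|\mathbf v|)$ is $O(\varepsilon)$-close in $C^5$ to an affine function of $\xi$ with unit gradient.*

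*Proof.* Put $q=1_\Omega\,\mathbf v\cdot\mathbf x$ in the first case and $q=g_{\mathbf c'}-g_{\mathbf c}$ in the second. In both cases,

$$\int q\,d\sigma=0,\qquad\int(\mathbf x-p)\,q\,d\sigma=\mathbf v.$$

The function $q$ vanishes outside $\Omega$. On $\Omega$ it has the sign of $\mathbf v\cdot\mathbf x$, and $|q|\le|\mathbf v\cdot\mathbf x|$. It must take both signs, so $|\mathbf v\cdot\mathbf x|\le4\varepsilon|\mathbf v|$ on $\Omega$.

The component of $\mathbf x-p$ normal to $T_pM$ is $O(\varepsilon^2)$ on $\Omega$, and $\sigma(\Omega)\le C\varepsilon^{-2}$ by Eq. (4). The normal component of $\mathbf v$ is therefore $O(\varepsilon|\mathbf v|)$. Taylor expansion of $\exp_p$ completes the proof. $\square$

For $d\ge2$, the restriction of this normalized function to $\partial B_{\mathbf c}$ is $C^2$-close to a height function on a sphere. It has only two critical points, so its zero set is null. In particular, distinct contacts share only a null part of their boundaries.

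For $d=1$, the fields are arcs and $\mathbf v\cdot\mathbf x$ is strictly monotone in the chart. Since it changes sign on $\Omega$, distinct contacts have distinct left endpoints and distinct right endpoints. For the same reason, if $\mathbf v\ne0$ is soft, then $\mathbf v\cdot\mathbf x\ne0$ at both endpoints.

**Lemma 3.** *Let $\mathbf c_1,\dots,\mathbf c_N$ be distinct contacts, with $g_i=g_{\mathbf c_i}$. Let $b_i\in\mathbb R$, let $\mathbf v_i$ be soft at $\mathbf c_i$, and let $\pi$ be a finite nonnegative measure on the other contacts. If $d=1$, assume either that $\pi=0$ or that*

*(∗) two of the chosen fields share an endpoint only if both contacts are isolated in $\mathcal C_\sigma$.*

*If*

$$\int g_{\mathbf c}^2\,d\pi+\sum_ig_i\,(b_ig_i+\mathbf v_i\cdot\mathbf x)=0\quad\text{on }M, \tag{8}$$

*then $\pi=0$ and all $b_i$ and $\mathbf v_i$ vanish. In particular, the functions $h_{\mathbf w}^2$, $\mathbf w\in\mathcal C_\sigma$, are linearly independent.*

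*Proof.* The integral in Eq. (8) is $C^1$. By dominated convergence, its weak second derivative is continuous at every $\mathbf x$ for which $\pi\{\mathbf c:\mathbf x\in\partial B_{\mathbf c}\}=0$.

*The case $d\ge2$.* By Fubini's theorem, almost every point of $\partial B_{\mathbf c_i}$ has this property and lies on no other chosen boundary. At such points, continuity of the first derivative in Eq. (8) forces $\mathbf v_i\cdot\mathbf x=0$. Hence $\mathbf v_i=0$. The jump of the second derivative then forces $b_i=0$. Finally, $\pi=0$ by positivity.

*The case $d=1$.* Jumps can now cancel where one arc ends and another begins. A *closed chain* is a cyclic sequence of chosen arcs, each beginning where the previous one ends. We first show that the coefficients vanish along any closed chain.

Near a junction of the chain, all other terms of Eq. (8) have a smooth sum. This is clear if $\pi=0$. Under (∗), endpoints of other contacts cannot accumulate at the junction: a limiting contact would equal a member of the chain, and these members are isolated.

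The terms belonging to the chain therefore join into a smooth periodic function $q$ of the rescaled arclength $\xi\in\mathbb R$. By Eq. (7) and Lemma 2, each piece has the form $aH^2+a'HL$. Here $H$ and $L$ are $O(\varepsilon)$-close in $C^5$ to $r^2/\varepsilon^2-\xi^2$ and $\pm(\xi-\xi_0)$, with $\xi_0$ bounded. On that piece, the supremum of $|q|$ is comparable to $|a|+|a'|$. Quartic polynomials have zero fifth derivative, so

$$\|q^{(5)}\|_\infty\le C\varepsilon\|q\|_\infty .$$

But $q$ vanishes at every junction, and consecutive junctions are less than $3$ apart. Interpolation at five consecutive zeros gives $\|q\|_\infty\le C\|q^{(5)}\|_\infty$. Thus $q=0$, and its coefficients vanish.

Now suppose that $\mathbf v_i\ne0$. The $i$-th term has a kink at its right endpoint. Only a chosen arc that begins there and has $\mathbf v_j\ne0$ can cancel it. Iterating produces a closed chain with nonzero coefficients, which is impossible. So all $\mathbf v_i$ vanish.

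Next suppose that $b_i<0$. The jump of the second derivative at its right endpoint can be canceled only by an arc that begins there and has a negative coefficient. Since $\pi\ge0$, that arc is a chosen one. Iterating again produces a forbidden chain. All terms in Eq. (8) are therefore nonnegative, and each must vanish. $\square$

### A.5 Proof of Theorem 1

Throughout, $\alpha>\alpha_0(M)$.

**Lemma 4.** *Let $\mu=\rho\,dx$ be covering. Suppose that $\sigma=\mu/\lambda_\mu$ has finitely many contacts, each nondegenerate and of positive weight in an optimal $\nu$. Then $\mu$ crystallizes.*

*Proof.* Let $\mathbf c_1,\dots,\mathbf c_N$ be the contacts, and let $\mu_k\to\mu$ weakly. By Lemma 1(c), $\sigma_k=\mu_k/\lambda_k\to\sigma$ weakly. The values and minimizers in Eq. (1) then converge uniformly on the sphere. So the contacts of $\sigma_k$ accumulate only at the $\mathbf c_i$.

Suppose that two distinct contacts of $\sigma_k$ tend to the same $\mathbf c_i$ along a subsequence. Subtract their equations (6) and divide by their distance. The difference quotients of $g_{\mathbf c}$ are bounded. Along a further subsequence, they converge to $1_{B_{\mathbf c_i}}\mathbf v\cdot\mathbf x$ with $|\mathbf v|=1$, locally uniformly off the $\sigma$-null set $\partial B_{\mathbf c_i}$. Then $\mathbf v$ is soft, a contradiction. For large $k$ there is thus at most one contact near each $\mathbf c_i$.

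Every limit of optimal measures $\nu_k$ represents $\lambda_\mu^2$, and so equals $\nu$ by linear independence. Hence, for large $k$, there are exactly $N$ contacts and all have positive weight. The Gram matrix of their squared fields in $L^2(\mu_k)$ converges to an invertible matrix. The neurons are therefore distinct, and Eq. (2) determines their weights. $\square$

Crystallization is weakly open by definition, and so is open in $L^1$. By Proposition 2(iv), part (i) of the theorem follows from part (ii).

To prove part (ii), let $\rho$ be covering, with optimal $\lambda,\sigma,\nu$. Approximate $\nu$ weakly by $\sum_{i=1}^N\nu_i\delta_{\mathbf w_i}$, with distinct contacts $\mathbf w_i$ and $\nu_i>0$. If $d=1$, we can arrange (∗). To do so, move each non-isolated chosen contact slightly within $\mathcal C_\sigma$, avoiding the finitely many contacts that share an endpoint with another chosen one.

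For smooth $f$, put

$$\mathcal Lf(\mathbf w)=\int f\,h_{\mathbf w}^2\,d\sigma .$$

The function minimized in Eq. (1) is uniformly strongly convex in $t$. Therefore, uniformly on the sphere,

$$\Phi_{(1+f)\sigma}=\Phi_\sigma+\mathcal Lf+O(\|f\|_\infty^2). \tag{9}$$

Since $\sigma$ has full support, a continuous function that integrates to zero against every $f\,d\sigma$ is zero.

**Step 1: controlling the chosen contacts.** By linear independence, there are smooth $f_1,\dots,f_N$ with $\mathcal Lf_j(\mathbf w_i)=\delta_{ij}$. Define

$$E(\mathbf c,f)=\Big(\int\mathbf xg_{\mathbf c}(1+f)\,d\sigma-\mathbf c,\ \int g_{\mathbf c}(1+f)\,d\sigma-1\Big).$$

This map is $C^1$ for $\mathbf c$ near the $\mathbf c_i$, because the field boundaries are $\sigma$-null. We claim that the joint map

$$\mathcal E(\mathbf c^1,\dots,\mathbf c^N,f)=\big(E(\mathbf c^i,f)\big)_{i\le N}$$

has surjective derivative at $(\mathbf c_1,\dots,\mathbf c_N,0)$.

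Write the $i$-th block of an annihilating covector as $(b_i\mathbf c_i+\mathbf v_i,-\alpha b_i)$. Annihilation of the derivative in $\mathbf c^i$ says, by Eq. (6), that $\mathbf v_i$ is soft. Annihilation of the derivative in $f$ gives Eq. (8) with $\pi=0$. By Lemma 3, the covector is zero.

Extend the list to $f_1,\dots,f_P$, with $P>N$, so that these directions in $f$ suffice for surjectivity. By continuity, there are arbitrarily small, disjoint, closed neighborhoods $U_i$ of the $\mathbf w_i$ with two properties:

- On $U_i$, we have $|\mathcal Lf_j-\delta_{ij}|\le1/(4N)$ for all $j\le N$.
- Surjectivity in these directions persists when $\|f\|_\infty$ is small and each $\mathbf c^i$ labels a contact of $(1+f)\sigma$ in $U_i$.

Let $U$ be the union of their interiors.

**Step 2: suppressing the other contacts.** Choose a continuous $\psi\le0$ on $\mathcal C_\sigma$ with $\psi(\mathbf w_i)=0$ and $\psi=-1$ outside $U$. We claim that for every $\eta>0$ there is a smooth $f_0$ with

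$$\mathcal Lf_0(\mathbf w_i)=0\ \text{ for all }i,\qquad\mathcal Lf_0<\psi+\eta\ \text{ on }\mathcal C_\sigma .$$

Suppose not. In $C(\mathcal C_\sigma)$, separate the subspace of functions $\mathcal Lf$ that vanish at the $\mathbf w_i$ from the open convex set of functions below $\psi+\eta$. The Hahn–Banach theorem gives a probability measure $\pi$ that annihilates the subspace and satisfies $\int(\psi+\eta)\,d\pi\le0$.

Apply $\p i$ to $\mathcal L\big(f-\sum_i\mathcal Lf(\mathbf w_i)f_i\big)$ for arbitrary $f$. This shows that $\int h_{\mathbf w}^2d\pi$ is a linear combination of the $h_{\mathbf w_i}^2$. By Lemma 3, $\pi$ is carried by the $\mathbf w_i$. Then $\int(\psi+\eta)\,d\pi=\eta>0$, a contradiction.

**Step 3: equalizing the peaks.** Consider

$$f=\tau\Big(f_0+\sum_{j=1}^Pa_jf_j\Big).$$

Let $\mathbf a'=(a_1,\dots,a_N)$ range over $[-4\eta,4\eta]^N$. Let $\mathbf a''=(a_{N+1},\dots,a_P)$ range over a ball so small that $|\sum_{j>N}a_j\mathcal Lf_j|\le\eta$.

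For small $\eta$, the function $\mathcal Lf/\tau$ is below $-1/2$ on $\mathcal C_\sigma\setminus U$. By Eq. (9) and compactness, $\Phi_{(1+f)\sigma}<1$ outside $U$ for all small $\tau>0$. Likewise, uniformly in the parameters,

$$\frac{\max_{U_i}\Phi_{(1+f)\sigma}-1}{\tau}\longrightarrow\max_{U_i\cap\mathcal C_\sigma}\mathcal L\Big(f_0+\sum_ja_jf_j\Big)\qquad(\tau\downarrow0).$$

The limit is at least $3\eta$ on the face $a_i=4\eta$, and at most $-\eta$ on the face $a_i=-4\eta$.

Fix a small $\tau$. By the Poincaré–Miranda theorem, for every $\mathbf a''$ there is an $\mathbf a'$ for which all $N$ maxima equal one. Then $\sigma'=(1+f)\sigma$ is admissible. It has a contact in every $U_i$ and none elsewhere.

**Step 4: nondegeneracy.** Consider the zeros of $\mathcal E$ in the variables $(\mathbf c^1,\dots,\mathbf c^N,\mathbf a',\mathbf a'')$ at which its derivative is surjective. They form a $C^1$ manifold of dimension

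$$nN+P-(n+1)N=P-N.$$

By Step 1, it contains every point obtained by choosing one contact of $\sigma'$ from each $U_i$.

Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. We may therefore choose $\mathbf a''$ to be a regular value of the projection of this manifold onto $\mathbf a''$. The derivative of the projection is then injective at every preimage. A soft vector at $\mathbf c^i$, with all other variations zero, is a tangent vector in its kernel. It must vanish.

Thus all contacts of $\sigma'$ are nondegenerate. Each is an isolated solution of Eq. (6), so by compactness there are finitely many.

**Step 5: the new density.** Divide the weight $\nu_i$ equally among the contacts of $\sigma'$ in $U_i$, and define $\lambda'$ by Eq. (2). We can make $\lambda'$ uniformly as close to $\lambda$ as we wish, and hence positive. To do so, refine the approximation of $\nu$, then shrink the $U_i$, and finally decrease $\tau$. The last choice also makes $f$ small in $C^2$.

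By Proposition 1(ii) and Lemma 4, the measure

$$\lambda'\sigma'=\chi\rho\,dx,\qquad\chi=(1+f)\,\lambda'/\lambda,$$

crystallizes. The functions $\lambda^2$ and $\lambda'^2$ are mixtures of squared rectifiers with bounded total weight, so they are uniformly bounded in $C^{1,1}$. Hence $\chi$ is bounded in $C^{1,1}$ and tends uniformly to $1$. By interpolation, it tends to $1$ in every $C^\gamma$ with $\gamma<2$. Since crystallization is weakly open, a slight mollification makes $\chi$ smooth and preserves these conclusions. $\square$

### A.6 Proof of Theorem 2

By Lemma 1(c), the positive covering densities form an open subset of $C(M)$. Cover it by countably many balls $\mathcal B_\delta$ such that $\rho$ and $\lambda$ lie between positive constants on the concentric ball $\mathcal B_{3\delta}$. It suffices to treat one ball. Constants may depend on this ball and on the parameters of the theorem. Scalar products are in $L^2(dx)$, and we identify measures with their densities.

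Extend $V$ to signed functions by the supremum in (NSM). The extension is locally Lipschitz: its directional derivatives are bounded by $4\|\rho\|_1\|e\|_1$ in the direction $e$. Define

$$D_j(\rho)=\liminf_{\tau=1/k\to0}\frac{V(\rho+\tau e_j)+V(\rho-\tau e_j)-2V(\rho)}{2\tau^2}.$$

These difference quotients are at least $-1$, because $F_{e_j}(y)\ge-1$ for every network. For dyadic $\Lambda$, put $J_\Lambda=\{j:\Lambda\le\sqrt{\omega_j}<2\Lambda\}$.

**Step 1: neurons force curvature.** Let $\rho\in\mathcal B_{3\delta}$, and take any optimal $\nu$, with associated $\lambda,\sigma,Q$. Define

$$\mathcal Q=\Big\{\frac1{2\lambda}\int\varphi(\mathbf w)\,h_{\mathbf w}^2\,d\nu:\ \varphi\text{ bounded}\Big\}.$$

Given $q\in\mathcal Q$, replace $\nu$ by $(1+\tau\varphi)\nu$. This gives $\lambda_\tau=\lambda+\tau q+O(\tau^2)$. By Proposition 1(ii), the new network is exactly optimal for the density $\sigma\lambda_\tau$.

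Apply Lemma 1(a) at that density, with perturbation $\rho+\tau e_j-\sigma\lambda_\tau$. Expanding and using $\rho=\sigma\lambda$ gives, for both signs of $\tau$,

$$V(\rho+\tau e_j)\ge V(\rho)+2\tau\langle\lambda,e_j\rangle+\tau^2\Big(2\langle q,e_j\rangle-\langle q,\sigma q\rangle-\big\langle e_j-\sigma q,\,Q(e_j-\sigma q)\big\rangle\Big)+o(\tau^2).$$

The operator $Q$ is positive semidefinite with trace one, and $\sigma$ is bounded. Let $\Pi$ be the orthogonal projection onto any finite-dimensional subspace of $\mathcal Q$. Taking $q=c_0\Pi e_j$, with a small constant $c_0>0$ independent of $\Pi$, yields

$$D_j(\rho)\ge c_0\|\Pi e_j\|^2-2\langle e_j,Qe_j\rangle . \tag{10}$$

The responses $h_{\mathbf w}/\lambda$ are uniformly Lipschitz. Hence $\sum_j\omega_j\langle e_j,Qe_j\rangle=\int\|\nabla y_{\mathbf w}\|^2d\nu\le C$, and

$$\sum_{j\in J_\Lambda}\langle e_j,Qe_j\rangle\le C\Lambda^{-2}. \tag{11}$$

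**Step 2: the response to one frequency band.** Let $G_\Lambda$ be the part of $\kappa G$ with indices in $J_\Lambda$. It is independent of $\rho'=\rho-G_\Lambda$. Condition on $\rho'\in\mathcal B_{2\delta}$, and fix an optimum for $\rho'$, with associated $\lambda',\sigma',Q'$. Put

$$\Xi=\sup_{|\mathbf w|=1,\ 0\le t\le1}\Big|\Big\langle\frac{[\mathbf w\cdot\mathbf x-t]_+^2}{\lambda'},\,G_\Lambda\Big\rangle\Big| .$$

We claim that, whenever $\|G_\Lambda\|_\infty\le\delta$,

$$|\langle\lambda,G_\Lambda\rangle|\le C\big(\Xi+\langle G_\Lambda,Q'G_\Lambda\rangle\big). \tag{12}$$

For unit $\mathbf w$, let $t$ and $h_{\mathbf w}$ be those of $\sigma'$, and put $A=1-t^2/\alpha$. Admissibility gives $\int h_{\mathbf w}^2d\sigma'\le A$. Cauchy–Schwarz gives $t^2=\alpha^2(\int h_{\mathbf w}d\sigma')^2\le CA$, so $A$ is bounded below by a positive constant. Using the same $t$ in Eq. (1),

$$\Phi_{\rho/((1+\eta)\lambda')}(\mathbf w)\le\frac{A+\Xi}{1+\eta}+1-A .$$

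This is at most one for $\eta=C\Xi$. Thus $\tilde\lambda=(1+C\Xi)\lambda'$ is feasible for $\rho$.

By Eq. (2), both $\langle\lambda',G_\Lambda\rangle$ and $\langle\lambda^2/\lambda',G_\Lambda\rangle$ are $O(\Xi)$. Lemma 1(a) at $\rho'$ therefore gives

$$\langle\tilde\lambda,\rho\rangle-V(\rho)\le C\Xi+\langle G_\Lambda,Q'G_\Lambda\rangle .$$

Since $\Xi$ is bounded here, Lemma 1(b) shows that $\|\lambda-\lambda'\|^2$ is bounded by the right side of Eq. (12). The claim now follows from the identity

$$2\lambda=\lambda'+\frac{\lambda^2}{\lambda'}-\frac{(\lambda-\lambda')^2}{\lambda'} .$$

**Step 3: Gaussian estimates.** In local charts, the functions $[\mathbf w\cdot\mathbf x-t]_+$ are uniformly Lipschitz and semiconvex. Their gradients therefore have uniformly bounded variation. It follows that their squares have second derivatives bounded in $L^\infty\cap BV$.

The same holds for $\lambda'^2$, by Eq. (2), and for $[\mathbf w\cdot\mathbf x-t]_+^2/\lambda'$, by the product and chain rules. A function $u\in L^\infty\cap BV$ satisfies $\|u(\cdot+z)-u\|_2^2\le C|z|$, and so lies in every Sobolev space of order below $1/2$. The functions defining $\Xi$ are thus uniformly bounded in $H^{b'}$ for every $b'<5/2$.

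Fix $s<b<b'<5/2$. Each Gaussian in the supremum $\Xi$ has standard deviation at most $C\Lambda^{-s-b'}$. The family is Lipschitz in $(\mathbf w,t)$, with constant $C\|G_\Lambda\|_2$, and $\|G_\Lambda\|_2$ has bounded moments. A net of mesh $\Lambda^{-5}$ has polynomially many points, so taking the maximum costs a factor $O(\sqrt{\log\Lambda})$. Together with Eq. (11), this gives

$$\mathbb E[\Xi\mid\rho']\le C\Lambda^{-s-b},\qquad\mathbb E[\langle G_\Lambda,Q'G_\Lambda\rangle\mid\rho']\le C\Lambda^{-2s-2}. \tag{13}$$

The local Weyl bound $\sum_{j\in J_\Lambda}e_j(\mathbf x)^2\le C\Lambda^d$ shows that $G_\Lambda(\mathbf x)$ has variance $O(\Lambda^{d-2s})$. The gradients of these eigenfunctions are polynomially bounded in $\Lambda$. Since $2s>d$, another net argument shows that $\mathbb P(\|G_\Lambda\|_\infty>\delta)$ decays faster than any power of $\Lambda$.

**Step 4: integration by parts.** For $j\in J_\Lambda$, the coefficient $\langle G_\Lambda,e_j\rangle$ has variance $v_j\asymp\Lambda^{-2s}$. Fatou's lemma and Gaussian integration by parts give

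$$v_j\,\mathbb E[D_j\mid\rho']\le\frac{v_j}2\,\partial_\tau^2\,\mathbb E[V(\rho+\tau e_j)\mid\rho']\Big|_{\tau=0}=\tfrac12\,\mathbb E\big[\langle G_\Lambda,e_j\rangle\,\partial_{e_j}V(\rho)\mid\rho'\big].$$

The derivative $\partial_{e_j}V$ exists almost surely. On $\mathcal B_{3\delta}$ it equals $2\langle\lambda,e_j\rangle$, by Lemma 1(a). The event $\|G_\Lambda\|_\infty>\delta$ contributes less than any power of $1/\Lambda$. Summing over the band and using Eqs. (12) and (13),

$$\sum_{j\in J_\Lambda}v_j\,\mathbb E[D_j\mid\rho']\le C\big(\Lambda^{-s-b}+\Lambda^{-2s-2}\big).$$

When $\|G_\Lambda\|_\infty\le\delta$, the negative parts of these $D_j$ sum to at most $C\Lambda^{-2}$, by Eqs. (10) and (11). Otherwise they sum to at most $|J_\Lambda|\le C\Lambda^d$. Consequently,

$$\mathbb E\Big[1_{\{\rho-G_\Lambda\in\mathcal B_{2\delta}\}}\sum_{j\in J_\Lambda}[D_j]_+\Big]\le C\big(\Lambda^{s-b}+\Lambda^{-2}\big).$$

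The right side is summable over dyadic $\Lambda$. If $\rho\in\mathcal B_\delta$, the indicator almost surely equals one for all large $\Lambda$, by the Borel–Cantelli lemma. Almost surely on this event, there is therefore a $j_0$ with $\sum_{j>j_0}[D_j]_+<\infty$.

**Step 5: counting.** Number the eigenfunctions from one. By Eq. (10) and $\operatorname{Tr}Q=1$,

$$\operatorname{rank}\Pi=\sum_j\|\Pi e_j\|^2\le j_0+\frac1{c_0}\Big(2+\sum_{j>j_0}[D_j]_+\Big).$$

The bound does not depend on $\Pi$ or $\nu$. So $\mathcal Q$ is finite-dimensional for every optimal $\nu$. Being closed, it contains $h_{\mathbf w}^2/\lambda$ for every $\mathbf w\in\operatorname{supp}\nu$, since these functions are limits of local averages.

The functions $h_{\mathbf w}^2$, $\mathbf w\in\operatorname{supp}\nu$, thus form a compact set in a finite-dimensional space. By Carathéodory's theorem, $\lambda^2$ is a nonnegative combination of finitely many of them. By Proposition 1, this combination is a finite optimal network.

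If $\alpha>\alpha_0(M)$, these functions are linearly independent by Lemma 3. Every optimal $\nu$ then has finite support, and any two optimal measures coincide. $\square$

### A.7 Proof of Proposition 3

For $\sigma=\sigma_0\,dx$, the function $\Phi_\sigma$ is constant on the circle. Its value increases continuously from $0$ to $1/\alpha$ as $\sigma_0$ increases from $0$ to $\infty$. Choose $\sigma_0$ so that the value is one. Every direction is then a contact, with a common threshold $t=\cos\psi$, $0<\psi<\pi/2$. Eq. (5) gives the relation found in [1],

$$\alpha=\frac{\cos\psi\,(2\psi-\sin2\psi)}{4(\sin\psi-\psi\cos\psi)} .$$

This function is smooth and maps null sets to null sets. It therefore suffices to treat almost every $\psi$.

Let $H(\theta)=[\cos\theta-\cos\psi]_+^2$ and $H_k=\int_{-\pi}^{\pi}H(\theta)\cos k\theta\,d\theta$. Three integrations by parts give

$$k^3H_k=-4\sin^2\psi\,\sin k\psi+R_k(\psi),\qquad R_k=O(1/k),\quad R_k'=O(1).$$

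Fix a compact interval of $\psi$ and a large $k$. The set where $|k^3H_k|<k^{-5/4}$ lies in $O(k)$ intervals, on each of which $k^3H_k$ is monotone with slope of order $k$. This set has measure $O(k^{-5/4})$, which is summable. Each $H_k$ is also analytic in $\psi$ and not identically zero. By the Borel–Cantelli lemma, for almost every $\psi$ there is $c_\psi>0$ with

$$|H_k|\ge c_\psi k^{-17/4}\qquad\text{for all }k\ge1.$$

Solve $H*\nu=\rho^2/\sigma_0^2$ by Fourier series. By Cauchy–Schwarz, the absolute values of the nonconstant coefficients of $\nu$ sum to at most

$$C\sum_{k\ne0}|k|^{17/4}\,\big|\widehat{\rho^2}(k)\big|\le C'\,\|(\rho^2)^{(5)}\|_2 .$$

If $\rho$ is close enough to uniform in $C^5$, then $\nu$ has a continuous, strictly positive density. Proposition 1(ii) shows that it is optimal, with $\lambda=\rho/\sigma_0$. By Proposition 1(i), every optimal measure solves the same convolution equation. No $H_k$ vanishes, so the solution is unique. $\square$
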